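# On the Existence of Shared Representations: Merging Forces Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Analyses of federated and multi-task learning usually assume that the tasks share a representation. We characterize when one exists. Represent each task by a matrix, and call a linear combination of these matrices a merge. We prove that the merges are close to low rank, in Frobenius norm, exactly when they are close to a two-sided shared model: shared features with personal classifiers, plus shared classifiers with personal features. If every complex merge is within relative error $\epsilon$ of rank $d$, then $s\ge d$ shared directions on each side leave a squared relative error of at most $\frac{s+1}{s+1-d}\epsilon^2$, and this constant is optimal. For real merges, $8d$ directions leave at most $2\epsilon^2$. This is a stable form of Flanders' theorem on matrix spaces of bounded rank, with no dependence on the number of tasks, the alphabets, or any eigengap. Up to universal constants, the conclusion holds on average over devices if only a randomly signed merge is nearly low rank. Outside an $O(d/m)$ fraction of devices, it also holds if only the sum over a random coalition of expected size $m$ is nearly low rank. Finally, for finite alphabets with known, nearly uniform marginals and bounded dependence, we give a polynomial-time algorithm that competes with every combination of shared features, shared classifiers, and shared whole models. Its rate is minimax optimal when the number of tasks is large.**

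## I. Introduction

A common design in federated learning trains one feature extractor on the data of all devices and a small classifier on each device [2]. Tong, Xu, and Huang [1] computed the expected population risk (EPR) of this design when the number of tasks $k$ is large. With $d$ features, label set $\mathcal Y$, and $n$ samples per device, the risk per device is about $V_{\mathtt{SR}}+d|\mathcal Y|/n$, where $V_{\mathtt{SR}}$ is the bias of the best shared features. Their comparison with personalized and global training thus depends on $V_{\mathtt{SR}}$ being small.

This leaves two questions. First, why should different tasks admit common features? A low-rank model for each task does not imply that they do. Second, why should the features be the shared part? One can instead share the classifier and keep the features local [3], and there might be many other useful arrangements.

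In this paper, we answer both questions through *merging*. Pooling the data of several devices averages their task matrices, and model editing adds and subtracts task updates [4]. In general, the rank of a merge grows with the number of tasks in it. Suppose instead that a model of one fixed width fits the merges approximately, with features and classifiers chosen anew for each merge. We show that the tasks must then share a representation. The shared directions may lie on the input side, on the label side, or on both, and up to constant factors no other structure can account for the low rank.

The contributions of this paper are as follows.

1) We prove that uniformly low-rank merges force a two-sided shared representation. Over the complex field, we determine the exact trade-off between its dimension and its error (Theorem 3.1).
2) We show that the expected spectrum of a randomly signed merge determines the best bias–dimension trade-off up to a universal constant (Theorem 3.2). Small unsigned coalitions certify a representation for most devices (Theorem 3.4), and two Gaussian merges of the exact task matrices suffice to find one (Proposition 3.5).
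3) For finite alphabets with known, nearly uniform marginals and bounded dependence, we give a polynomial-time algorithm that decides from samples what to share. It needs no incoherence or eigengap condition, and we prove a matching lower bound for large $k$ (Theorem 3.7).
4) We extend the existence theorems to arbitrary data and label spaces with square-integrable density ratios (Theorem 4.1).

### A. Related Works

Statistical analyses of representation learning either assume a shared representation or compete with the best one in a class [1], [2], [5], [6]. In federated fine-tuning, freezing one factor of a low-rank update is a known way to keep averages at low rank [7]. Our results give the converse. Singular vectors of summed updates have been used empirically as a common subspace [8].

The closest mathematical result is due to Flanders [9]. If every matrix in a real or complex linear space has rank at most $d$, then in suitable bases all of them vanish outside the first $d$ rows and the first $d$ columns. His argument expands minors around a matrix of maximal rank. Theorem 3.1 recovers this statement at $\epsilon=0$, and we know of no earlier approximate version that is independent of the dimensions and the conditioning. Our proof is in the spirit of the maximal-volume principle [10] and of extremal proofs of plank theorems [11], [12].

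For random signs, the closest results are the noncommutative Khintchine inequalities for Schatten exponents $1\le p\le2$ [13] and $0<p<1$ [14], and their extensions to interpolation spaces [15]. For $p>0$, these bounds grow with the leading singular values, so they do not directly control the error of a rank constraint. Theorem 3.2 supplies the rank endpoint, and Corollary 3.3 gives one constant for all exponents. The balancing equations that we use are a matrix Dyson equation [16], or equivalently a regularized form of operator and tensor scaling [17], [18].

The models of Theorem 3.7 are tensors of low slice rank, also called low latent rank. Latent trace norms estimate such tensors [19], [20]. Their guarantees either pay for the best single mode or need an incoherence condition between the components. Our estimator removes that condition.

## II. Problem Formulation

### A. Notations

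We use the model of [1]. The data and label alphabets $\mathcal X$ and $\mathcal Y$ are finite until Section IV. Device $i=1,\dots,k$ has $n$ i.i.d. samples from $P^{(i)}_{XY}$, independently of the other devices. All tasks have the same known, positive marginals $P_X$ and $P_Y$. The canonical dependence matrix (CDM) of task $i$ is

$$B_i(y,x)\triangleq\frac{P^{(i)}_{XY}(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}}.$$

Replacing $P^{(i)}_{XY}$ by the empirical distribution gives the unbiased estimate $\hat B_i$. A model with $d$ features is a product $\Psi\Phi^{\mathrm T}$ of a classifier matrix and a feature matrix, each with $d$ columns. The EPR of estimates $\tilde B_1,\dots,\tilde B_k$ is

$$R\triangleq\sum_{i=1}^k\mathbb E\|\tilde B_i-B_i\|_{\mathrm F}^2 .$$

Fix a reference matrix $B_0$, such as zero, a pretrained model, or the global model $\bar B=\frac1k\sum_iB_i$. The *update* of task $i$ is $\Delta_i\triangleq B_i-B_0$, and the *merge* with weights $a$ is $\Delta(a)\triangleq\sum_ia_i\Delta_i$. For example, pooling the data of a coalition $A$ gives the update $\frac1{|A|}\sum_{i\in A}\Delta_i$.

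For a matrix $Z$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, define

$$\tau_d(Z)\triangleq\sum_{j>d}\sigma_j^2,\qquad \rho_\lambda(Z)\triangleq\sum_j\min\{\sigma_j^2,\lambda\}=\min_{d\ge0}\{\tau_d(Z)+\lambda d\}.$$

Thus $\tau_d(Z)$ is the squared distance from $Z$ to the matrices of rank at most $d$. Neither quantity increases when $Z$ is multiplied by contractions.

We write $\|\cdot\|$ for the operator or Euclidean norm, and $\Pi_U^\perp$ for the projection onto the orthogonal complement of a subspace $U$. The letters $c,C$ denote positive universal constants, and $C_\kappa$ depends only on $\kappa$.

Any finite family of real matrices becomes a family of CDMs after a common rescaling and an isometric embedding orthogonal to $\sqrt{P_Y}$ and $\sqrt{P_X}$, on large enough alphabets. We therefore give examples as plain matrices.

### B. Federated learning architectures

**Two-Sided Shared Representation.** Let the columns of $\Psi$ and $\Phi$ span subspaces $U\subseteq\mathbb R^{|\mathcal Y|}$ and $W\subseteq\mathbb R^{|\mathcal X|}$, common to all devices. Device $i$ uses the model

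$$B_0+\Psi_i\Phi^{\mathrm T}+\Psi\Phi_i^{\mathrm T},$$

where $\Psi_i$ and $\Phi_i$ are personal. The smallest average bias of such models is

$$V(U,W)\triangleq\frac1k\sum_{i=1}^k\|\Pi_U^\perp\Delta_i\Pi_W^\perp\|_{\mathrm F}^2 .$$

With $B_0=0$ and $U=\{0\}$, the minimum over $d$-dimensional $W$ is $V_{\mathtt{SR}}$. With $B_0=\bar B$ and $U=W=\{0\}$, we obtain the bias $V_{\mathtt{GM}}$ of the global model.

**Hybrid Architecture.** Devices may also mix a few shared whole models with personal coefficients. Stack the CDMs into a tensor $\mathbf B$ with sides $(m_1,m_2,m_3)=(|\mathcal Y|,|\mathcal X|,k)$. For a triple of subspaces $\mathbf U=(U_1,U_2,U_3)$ and a tensor $\mathbf T$, write

$$\mathbf T^{\perp\mathbf U}\triangleq(\Pi_{U_1}^\perp\otimes\Pi_{U_2}^\perp\otimes\Pi_{U_3}^\perp)\mathbf T .$$

Then $\|\mathbf B^{\perp\mathbf U}\|_{\mathrm F}^2$ is the total bias of an architecture with $\dim U_1$ shared classifier directions, $\dim U_2$ shared features, and $\dim U_3$ shared whole models.

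**Balanced Thresholding Algorithm.** Let $\mathbf T_{(l)}$ be the flattening of $\mathbf T$ whose rows are indexed by mode $l$. Given thresholds $\lambda_l>0$ and positive definite matrices $Q_l$, put

$$\mathbf T^Q\triangleq(Q_1^{1/2}\otimes Q_2^{1/2}\otimes Q_3^{1/2})\mathbf T,\qquad G_l\triangleq\mathbf T^Q_{(l)}(\mathbf T^Q_{(l)})^{\mathrm T},\qquad H_l\triangleq Q_l+G_l/\lambda_l. \tag{1}$$

The algorithm takes $\mathbf T=\hat{\mathbf B}$, the tensor of empirical CDMs, and starts from $Q_l=I$.

1. While some $H_l$ has an eigenvalue outside $[3/4,5/4]$, replace that $Q_l$ by $Q_l^{1/2}H_l^{-1}Q_l^{1/2}$ and recompute (1).
2. Let $\hat U_l$ be spanned by the eigenvectors of $Q_l$ with eigenvalues below $1/2$.
3. Output $\tilde{\mathbf B}=\hat{\mathbf B}-\hat{\mathbf B}^{\perp\hat{\mathbf U}}$.

## III. Existence and EPR Analyses: The Discrete Case

All proofs are in the Appendix. Unless stated otherwise, $d\ge1$ is an integer.

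### A. Merging forces sharing

*1) All merges:* We begin with the worst-case statement.

**Theorem 3.1 (Stability of Bounded Rank):** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\Delta_1,\dots,\Delta_k$ be matrices over $\mathbb F$ such that

$$\tau_d(\Delta(a))\le\epsilon^2\|a\|^2\quad\text{for all }a\in\mathbb F^k. \tag{2}$$

In each of the following cases, there are subspaces $U,W$ over $\mathbb F$ with

$$\|\Pi_U^\perp\Delta(a)\Pi_W^\perp\|_{\mathrm F}^2\le\gamma\,\epsilon^2\|a\|^2\quad\text{for all }a\in\mathbb F^k. \tag{3}$$

- (a) $\mathbb F=\mathbb C$, $s\ge d$ is any integer, both dimensions are at most $s$, and $\gamma=\frac{s+1}{s+1-d}$.
- (b) $\mathbb F=\mathbb R$, $s\ge2d$ is any integer, both dimensions are at most $2s$, and $\gamma=\frac{s+1}{s+1-2d}$.
- (c) $\mathbb F=\mathbb R$, both dimensions are at most $d$, and $\gamma=(d+1)^2+1$.

Over either field, dimensions at most $s$, where $s\ge d$, do not allow any general constant below $\frac{s+1}{s+1-d}$. Hence (a) is optimal for every $s$ and $d$.

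Taking $a$ to be a coordinate vector bounds the bias of every individual device. In particular, (b) with $s=4d$ gives a bias of at most $2\epsilon^2$ with $8d$ real directions on each side. Conversely, (3) implies (2) with rank $\dim U+\dim W$ and error $\gamma\epsilon^2$.

Applying the theorem to a Frobenius-orthonormal basis of the span of the updates replaces $\|a\|$ by $\|\Delta(a)\|_{\mathrm F}$ in (2) and (3). This is the relative-error form stated in the abstract. If (2) is known only for nonnegative weights, splitting $a$ into its positive and negative parts gives (2) for all real weights, with $2d$ and $2\epsilon^2$.

Two examples explain the form of the statement.

- *Both sides are needed.* Let $\Delta_i=e_0e_i^{\mathrm T}+e_ie_0^{\mathrm T}$, where $e_0,\dots,e_k$ are orthonormal. Every merge has rank at most two. Yet sharing $s$ directions on only one side leaves a bias of at least $1-s/k$.
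- *Small absolute error on mixtures is not enough.* Let $\Delta_i=e_ie_i^{\mathrm T}$. Every convex combination has $\tau_d\le1/(d+1)$, simply because averaging shrinks the updates. Yet $V(U,W)\ge1-2s/k$ for dimensions at most $s$.

*2) Random merges:* Condition (2) concerns all weights. For the average bias, random weights suffice. We also allow $h\ge1$ merges to be fitted together, by one feature extractor with $h$ heads.

Let $\xi_1,\dots,\xi_h\in\mathbb R^k$ have independent entries with mean zero, variance one, and fourth moment at most three. Signs and Gaussians both qualify. Define

$$S_h\triangleq\frac1{\sqrt{hk}}\begin{bmatrix}\Delta(\xi_1)\\ \vdots\\ \Delta(\xi_h)\end{bmatrix},\qquad K_h(\lambda)\triangleq\min_{U,W}\big\{V(U,W)+\lambda(\dim W+h\dim U)\big\}.$$

For signs and $B_0=\bar B$, the matrix $S_1$ is the rescaled update of a uniformly random coalition, and $\mathbb E\|S_1\|_{\mathrm F}^2=V_{\mathtt{GM}}$.

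**Theorem 3.2 (Spectrum of a Random Merge):** For all real updates, all $h\ge1$, and all $\lambda>0$,

$$\mathbb E\rho_\lambda(S_h)\le K_h(\lambda)\le32\,\mathbb E\rho_\lambda(S_h). \tag{4}$$

Moreover, for every $d$ there are real subspaces with

$$\dim W\le10d,\qquad\dim U\le10d/h,\qquad V(U,W)\le20\,\mathbb E\tau_d(S_h). \tag{5}$$

The number of heads controls which side is shared. For $h=1$, the two sides have the same budget. For $h>10d$, we get $U=\{0\}$, which is the architecture of [1]. This last case is also within the reach of randomized range finders [21].

The paper [1] takes $d\ge|\mathcal Y|$, where a single merge always has rank at most $d$. Theorem 3.1 is informative for large label sets, with $d\ll\min\{|\mathcal X|,|\mathcal Y|\}$. The bound (5) is informative when $d\ll\min\{|\mathcal X|,h|\mathcal Y|\}$.

One splitting of the updates works at all widths simultaneously.

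**Corollary 3.3:** Let the weights be independent signs. There is a splitting $\Delta_i=\Delta_i'+\Delta_i''$ such that, for every concave nondecreasing $\psi$ on $[0,\infty)$ with $\psi(0)=0$,

$$\operatorname{tr}\psi\Big(\frac1k\sum_i\Delta_i'\Delta_i'^{\mathrm T}\Big)+\operatorname{tr}\psi\Big(\frac1k\sum_i\Delta_i''^{\mathrm T}\Delta_i''\Big)\le C\,\mathbb E\operatorname{tr}\psi(S_1^{\mathrm T}S_1).$$

The choice $\psi(x)=x^{p/2}$ gives the lower Khintchine inequality of [13], [14] for real matrices, with the same $C$ for all $0<p\le2$. The corollary also covers the rank and the function $\log(1+x)$.

*3) Small coalitions:* The next result uses only unsigned sums over a few devices.

**Theorem 3.4 (From Coalitions to the Population):** Let a coalition $A$ contain each device independently with probability $m/k\in(0,1/2]$. Suppose that, for some $\epsilon>0$,

$$\mathbb E\,\tau_d\Big(\sum_{i\in A}\Delta_i\Big)\le m\epsilon^2 .$$

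Then there are real subspaces $U,W$ of dimension at most $Cd$, and a set $J$ of at most $Cdk/m$ devices, such that

$$\frac1k\sum_{i\notin J}\|\Pi_U^\perp\Delta_i\Pi_W^\perp\|_{\mathrm F}^2\le C\epsilon^2 .$$

Thus coalitions of size $O(d/\delta)$ certify a representation for a $1-\delta$ fraction of an arbitrarily large population.

The exceptional fraction has the right order for large $d$ and $k\gg m$. To see this, give $\lfloor dk/(2m)\rfloor$ devices the updates $e_ie_i^{\mathrm T}$, and give the others zero. A binomial tail bound shows that the hypothesis holds with $m\epsilon^2=e^{-\Omega(d)}$. The conclusion then forces at least half of those devices into $J$.

*4) Finding the representation:* A server does not need to see the individual updates.

**Proposition 3.5 (Two Merges Suffice):** Let $g,g'\in\mathbb R^k$ be independent standard Gaussian vectors, and let $Z=(\Delta(g)+\mathrm i\Delta(g'))/\sqrt{2k}$. Fix $\lambda>0$. Let $U$ and $W$ be spanned by the real and imaginary parts of the left and right singular vectors of $Z$, respectively, with $\sigma_j^2\ge\lambda$. Then

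$$\mathbb EV(U,W)\le K_1(\lambda),\qquad\max\{\mathbb E\dim U,\ \mathbb E\dim W\}\le2K_1(\lambda)/\lambda .$$

Suppose that some pair of total dimension $d$ has bias $V^*>0$. The threshold $\lambda=\delta V^*/d$ then gives an expected bias of at most $(1+\delta)V^*$, with expected dimensions at most $2d(1+1/\delta)$.

### B. EPR of the Balanced Thresholding Algorithm

We now return to finite samples.

**Assumption 3.6:** For a known $\kappa\ge1$ and all $x,y,i$,

$$P_X(x)P_Y(y)\ge\frac1{\kappa|\mathcal X||\mathcal Y|},\qquad P^{(i)}_{XY}(x,y)\le\frac{\kappa}{|\mathcal X||\mathcal Y|}.$$

Let $M\triangleq k|\mathcal X||\mathcal Y|$ and $L\triangleq\log(eM)$. The price of one shared direction in mode $l$ is

$$c_l\triangleq\frac{m_l+M/m_l}{n}+\frac{|\mathcal X||\mathcal Y|L^2}{n^2}.$$

The first term is the number of parameters that the direction adds, divided by $n$. It dominates the second term whenever $nk\ge|\mathcal X||\mathcal Y|L^2$, and hence for all large $k$.

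**Theorem 3.7 (EPR of Hybrid Architectures):**

(a) Under Assumption 3.6, take $\lambda_l=C_0\kappa^2c_l$, where $C_0$ is a sufficiently large universal constant. For all $k$ and $n$, the Balanced Thresholding Algorithm stops after at most $Cn\sqrt M$ updates, and

$$R\le C_\kappa\min_{\mathbf U}\Big\{\|\mathbf B^{\perp\mathbf U}\|_{\mathrm F}^2+\sum_{l=1}^3c_l\dim U_l\Big\}+\frac{C_\kappa}n. \tag{6}$$

(b) Let the marginals be uniform, let $|\mathcal X|$ and $|\mathcal Y|$ be even, and let $r_l\le\frac14\min\{m_l,M/m_l\}$ be nonnegative integers. Consider the populations that satisfy Assumption 3.6 with $\kappa=3/2$ and have $\mathbf B^{\perp\mathbf U}=0$ for some $\mathbf U$ with $\dim U_l\le r_l$. For every algorithm, one of these populations has

$$R\ge c\min\Big\{k,\ \sum_{l=1}^3\frac{r_l(m_l+M/m_l)}n\Big\}.$$

Since $\|\mathbf B\|_{\mathrm F}^2\le\kappa^2k$, the two bounds match when $nk\ge|\mathcal X||\mathcal Y|L^2$ and some $r_l$ is positive. The algorithm does not need to know the $r_l$.

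Combining Theorems 3.2 and 3.7 expresses the sample complexity through merges alone.

**Corollary 3.8:** Suppose that $|\mathcal X|\ge|\mathcal Y|$, and put $h=\lceil|\mathcal X|/|\mathcal Y|\rceil$. Define

$$\mathcal E\triangleq\mathbb E\sum_j\min\Big\{\sigma_j^2(S_h),\frac{|\mathcal Y|}n\Big\}.$$

Then

$$\frac{\mathcal E}2\le\min_{U,W}\Big\{V(U,W)+\frac{|\mathcal Y|\dim W+|\mathcal X|\dim U}n\Big\}\le32\,\mathcal E. \tag{7}$$

If Assumption 3.6 holds and $k\ge|\mathcal X||\mathcal Y|L^2$, the algorithm achieves $R/k\le C_\kappa(\mathcal E+1/n)$.

The middle term of (7) is the two-sided counterpart of $V_{\mathtt{SR}}+d|\mathcal Y|/n$. For an example, let $|\mathcal X|=d|\mathcal Y|$ with $d\ll|\mathcal Y|$, and let the tasks use $d$ shared features and one shared classifier direction. The risk per device is then $O(|\mathcal X|/n)$, whereas a personal model of rank $d+1$ has on the order of $d|\mathcal X|$ parameters. When $|\mathcal X|$ and $|\mathcal Y|$ are comparable, two-sided sharing still keeps merges narrow, but it need not reduce the order of the number of personal parameters.

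Table I collects the existence results.

**TABLE I. SHARED REPRESENTATIONS IMPLIED BY MERGES WITH RANK-$d$ ERROR $\epsilon^2$**

| Merges | Dimension per side | Squared error | Holds for |
|---|---|---|---|
| All complex | $s\ge d$ | $\frac{s+1}{s+1-d}\epsilon^2$ (optimal) | Every merge |
| All real | $8d$ | $2\epsilon^2$ | Every merge |
| All real | $d$ | $((d+1)^2+1)\epsilon^2$ | Every merge |
| Random signs | $10d$ | $20\epsilon^2$ | Average device |
| Random coalitions of expected size $m$ | $Cd$ | $C\epsilon^2$ | Average outside a $Cd/m$ fraction |

## IV. Existence Analyses: The Continuous Case

The constants in Table I do not involve the alphabets, so the results survive a passage to the limit. Let $\mathcal X$ and $\mathcal Y$ be arbitrary measurable spaces. Assume that each $P^{(i)}_{XY}$ has a square-integrable density with respect to $P_X\times P_Y$. This density minus one is the kernel of a Hilbert–Schmidt operator $B_i:L^2(P_X)\to L^2(P_Y)$. We take $B_0$ to be Hilbert–Schmidt as well, and read $\|\cdot\|_{\mathrm F}$ as the Hilbert–Schmidt norm.

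**Theorem 4.1:** Theorems 3.1, 3.2, and 3.4 hold for Hilbert–Schmidt updates, with the same constants.

Here $W$ is spanned by finitely many shared functions of the data, and $U$ by finitely many shared functions of the label. The finite-sample bound (6) is not claimed in this setting.

The existence theorems use no property of CDMs beyond their linear structure. They therefore apply equally to the weight updates of one layer of a network, with the error measured on those weights.

## V. Conclusion

Up to constant factors, tasks can be merged at bounded width exactly when they share a two-sided representation. The spectrum of a random merge measures the best bias–dimension trade-off. Under bounded dependence and nearly uniform marginals, an efficient algorithm learns what to share, at the optimal rate when there are many tasks. One gap remains over the reals: with exactly $d$ directions on each side, we have located the best constant only between $d+1$ and $(d+1)^2+1$.

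## Appendix

### A. Two lemmas on Schur complements

Let a block matrix $Z$ have an invertible $D\times D$ block $Z_{11}$, and write $Z/Z_{11}=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$. For $D=0$, we set $\det Z_{11}=1$ and $Z/Z_{11}=Z$.

**Lemma A.1:** If $s_1\ge s_2\ge\cdots$ are the singular values of $Z/Z_{11}$, then for every $j\ge0$,

$$|\det Z_{11}|\,s_1\cdots s_j\le\sigma_1(Z)\cdots\sigma_{D+j}(Z).$$

*Proof:* Compress the second block row and block column of $Z$ to the leading $j$ left and right singular vectors of $Z/Z_{11}$. The resulting square matrix has a determinant of modulus $|\det Z_{11}|s_1\cdots s_j$. Its singular values are at most those of $Z$. ∎

Define

$$\Lambda(x)\triangleq\begin{cases}x,&0\le x\le1,\\1+\log x,&x>1,\end{cases}\qquad F(Z)\triangleq\sum_j\Lambda(\sigma_j^2(Z)).$$

The function $\Lambda$ is concave and continuously differentiable, and $x\Lambda'(x)=\min\{x,1\}$.

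**Lemma A.2:** Let $A,E$ be complex matrices of the same size. Let $U,W$ be the left and right singular subspaces of $A$ for the singular values that are at least one. For all sufficiently small $t>0$,

$$\frac1{2\pi}\int_0^{2\pi}F(A+te^{\mathrm i\theta}E)\,d\theta\ge F(A)+t^2\|\Pi_U^\perp E\,\Pi_W^\perp\|_{\mathrm F}^2 .$$

*Proof:* Let $D=\dim U$, and form blocks with respect to $U$ and $W$. Then $A_{12}=A_{21}=0$, the block $A_{11}$ is invertible, and $\|A_{22}\|<1$. We first show that every $Z$ near $A$ satisfies

$$F(Z)\ge D+\log|\det Z_{11}|^2+\|Z/Z_{11}\|_{\mathrm F}^2 . \tag{8}$$

The function $y\mapsto\Lambda(e^y)$ is convex. Its tangent at $y=\log b$ gives $\Lambda(x)\ge b+b\log(x/b)$ for $x>0$ and $0<b\le1$.

Let $1>s_1\ge\dots\ge s_r>0$ be the nonzero singular values of $Z/Z_{11}$. Put $b_j=1$ for $j\le D$, $b_{D+j}=s_j^2$ for $1\le j\le r$, and $b_{D+r+1}=0$. Summation by parts and Lemma A.1 give

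$$\sum_{j=1}^{D+r}b_j\log\sigma_j^2(Z)=\sum_{j=D}^{D+r}(b_j-b_{j+1})\log\prod_{l\le j}\sigma_l^2(Z)\ge\log|\det Z_{11}|^2+\sum_{j=1}^rs_j^2\log s_j^2 .$$

Summing the tangent inequalities with $x=\sigma_j^2(Z)$ and $b=b_j$ now proves (8). Equality holds in (8) at $Z=A$.

Take $Z=A+zE$. Near $z=0$, the function $\log|\det Z_{11}|^2$ is harmonic. The Schur complement is holomorphic and equals $A_{22}+zE_{22}+O(z^2)$. By Parseval's identity, its squared norm has mean at least $\|A_{22}\|_{\mathrm F}^2+t^2\|E_{22}\|_{\mathrm F}^2$ on the circle $|z|=t$. Averaging (8) over this circle proves the lemma. ∎

### B. Proof of Theorem 3.1

*Part (a).* Fix $\mu>\frac{s+1}{s+1-d}\epsilon^2$. Since $F$ grows logarithmically, the function

$$a\mapsto F(\Delta(a))-\mu\|a\|^2$$

has a maximizer $a^*\in\mathbb C^k$. Let $A=\Delta(a^*)$, and let $U,W$ be as in Lemma A.2.

For any $b\in\mathbb C^k$, the mean of $\|a^*+te^{\mathrm i\theta}b\|^2$ over $\theta$ is $\|a^*\|^2+t^2\|b\|^2$. Maximality and Lemma A.2 therefore give

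$$\|\Pi_U^\perp\Delta(b)\Pi_W^\perp\|_{\mathrm F}^2\le\mu\|b\|^2 .$$

It remains to bound the dimension. Differentiating the objective along $\sqrt x\,a^*$ at $x=1$ gives $\mu\|a^*\|^2=\rho_1(A)$. Suppose that $A$ has at least $s+1$ singular values that are at least one. Then $v\triangleq\sum_{j>d}\min\{\sigma_j^2(A),1\}\ge s+1-d$, and $\rho_1(A)=d+v$. By (2),

$$v\le\tau_d(A)\le\epsilon^2\|a^*\|^2=\frac{\epsilon^2(d+v)}\mu .$$

Thus $\mu\le\epsilon^2(1+d/v)\le\frac{s+1}{s+1-d}\epsilon^2$, which is a contradiction. Hence $\dim U=\dim W\le s$.

Finally, let $\mu$ decrease to $\frac{s+1}{s+1-d}\epsilon^2$. The orthogonal projections of rank at most $s$ form a compact set, and any limit point satisfies (3).

*Part (b).* For real $a,a'$, approximate $\Delta(a)$ and $\Delta(a')$ separately by real matrices of rank at most $d$. The squared errors of the real and imaginary parts add, so

$$\tau_{2d}(\Delta(a+\mathrm ia'))\le\epsilon^2(\|a\|^2+\|a'\|^2).$$

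Apply (a) with $2d$ in place of $d$. Replace each complex subspace by the real span of the real and imaginary parts of its vectors. This at most doubles its dimension and cannot increase the residual.

*Part (c).* Let $\nu$ be the maximum of $\sigma_1(\Delta(a))\cdots\sigma_d(\Delta(a))$ over real unit vectors $a$, attained at $a^*$. If $\nu=0$, replace $d$ by the largest rank of a merge and $\epsilon$ by zero, the case of rank zero being trivial. We may thus assume $\nu>0$.

Let $U,W$ be leading $d$-dimensional singular subspaces of $A=\Delta(a^*)$. Form blocks in the singular bases, so that $\det A_{11}=\nu$. For $Z=\Delta(a)$, define

$$p(a)\triangleq\det(Z_{11})Z_{22}-Z_{21}\operatorname{adj}(Z_{11})Z_{12}.$$

This matrix-valued polynomial is homogeneous of degree $d+1$.

Let $a$ be a unit vector. Then $|\det Z_{11}|\le\nu$. If $Z_{11}$ is invertible, then $p(a)=\det(Z_{11})\,(Z/Z_{11})$, and Lemma A.1 gives, for every $j\ge1$,

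$$\prod_{l\le j}\sigma_l(p(a))\le\nu^{j-1}\prod_{l\le d+j}\sigma_l(Z)\le\prod_{l\le j}\nu\,\sigma_{d+l}(Z).$$

Weak log-majorization implies the corresponding inequality for sums of squares [22, Ch. II]. Hence $\|p(a)\|_{\mathrm F}^2\le\nu^2\tau_d(Z)\le\nu^2\epsilon^2$. Such vectors $a$ are dense in the unit sphere, so the bound holds on the whole sphere.

For a unit vector $b\perp a^*$, the function $t\mapsto p(a^*\cos t+b\sin t)$ is a trigonometric polynomial of degree at most $d+1$. Bernstein's inequality, applied to each linear functional of it, bounds the Frobenius norm of its derivative by $(d+1)\nu\epsilon$.

At $t=0$, the blocks $Z_{12}$ and $Z_{21}$ vanish and $\det Z_{11}$ is maximal. The derivative there is therefore $\nu\Delta(b)_{22}$, and so $\|\Delta(b)_{22}\|_{\mathrm F}\le(d+1)\epsilon$. Also $\|A_{22}\|_{\mathrm F}\le\epsilon$. Decomposing a general $a$ along and orthogonally to $a^*$, and using Cauchy–Schwarz, proves (c).

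*Optimality.* Let the updates be the $(s+1)^2$ matrix units of an $(s+1)\times(s+1)$ block. Then $\|\Delta(a)\|_{\mathrm F}=\|a\|$, and (2) holds with $\epsilon^2=\frac{s+1-d}{s+1}$. For any $U,W$ of dimension at most $s$, the coordinate spaces of the block contain unit vectors $u\perp U$ and $w\perp W$. The merge $uw^*$ has $\|a\|=1$ and residual one. Thus $\gamma\epsilon^2\ge1$. ∎

### C. Balancing and fourth moments

**Lemma C.1:** Let $\mathbf T$ be a real tensor, and let $\lambda_1,\lambda_2,\lambda_3>0$. In the notation (1), there are $0\prec Q_l\preceq I$ such that

$$G_l=\lambda_l(I-Q_l)\quad\text{for each }l. \tag{9}$$

One may instead fix $Q_3=I$ and drop the third equation. One may also require $Q_3$ to be diagonal and keep only the diagonal of the third equation.

Moreover, Step 1 of the algorithm preserves $0\prec Q_l\preceq I$ and stops after at most $40\|\mathbf T\|_{\mathrm F}^2/\min_l\lambda_l$ updates.

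*Proof:* On positive definite triples, consider

$$f(Q)=\|\mathbf T^Q\|_{\mathrm F}^2+\sum_l\lambda_l(\operatorname{tr}Q_l-\log\det Q_l-m_l).$$

This function is nonnegative and has compact sublevel sets, so it has a minimizer. Its first term equals $\operatorname{tr}(Q_l\Gamma_l)$, where $\Gamma_l=Q_l^{-1/2}G_lQ_l^{-1/2}\succeq0$ does not depend on $Q_l$. The unique minimizer in $Q_l$ alone is therefore $(I+\Gamma_l/\lambda_l)^{-1}\preceq I$. This gives (9). The two variants follow by minimizing over the restricted sets.

The algorithm's update is this same partial minimization. It decreases $f$ by $\lambda_l(\operatorname{tr}H_l-\log\det H_l-m_l)$. Since $x-1-\log x\ge1/40$ outside $[3/4,5/4]$, each decrease is at least $\lambda_l/40$. Initially, $f=\|\mathbf T\|_{\mathrm F}^2$. ∎

We will round solutions of (9) as follows. Put $\mu=\|\mathbf T^Q\|_{\mathrm F}^2$, so that $\mu=\lambda_l\operatorname{tr}(I-Q_l)$ in each scaled mode. Let $U_l$ be spanned by the eigenvectors of $Q_l$ with eigenvalues below $1/2$. Then $\Pi_{U_l}^\perp\preceq2Q_l$. If $t$ modes are scaled, it follows that

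$$\lambda_l\dim U_l\le2\mu,\qquad\|\mathbf T^{\perp\mathbf U}\|_{\mathrm F}^2\le2^t\mu. \tag{10}$$

**Lemma C.2:** Let $Z=\sum_\alpha\xi_\alpha E_\alpha$, where the $E_\alpha$ are real matrices and the $\xi_\alpha$ are independent, real, and centered, with variance one and finite fourth moments. Suppose that $\sum_\alpha E_\alpha E_\alpha^{\mathrm T}\preceq\lambda I$ and $\sum_\alpha E_\alpha^{\mathrm T}E_\alpha\preceq\lambda I$. With $\mu=\sum_\alpha\|E_\alpha\|_{\mathrm F}^2$,

$$\mathbb E\sum_j\sigma_j^4(Z)\le3\lambda\mu+\sum_\alpha(\mathbb E\xi_\alpha^4-3)_+\|E_\alpha\|_{\mathrm F}^4 .$$

Also, for every $d$,

$$\mu\le\mathbb E\tau_d(Z)+\Big(d\,\mathbb E\sum_j\sigma_j^4(Z)\Big)^{1/2}. \tag{11}$$

*Proof:* Expanding $\mathbb E\operatorname{tr}(ZZ^{\mathrm T})^2$ gives

$$\operatorname{tr}\Big(\sum_\alpha E_\alpha E_\alpha^{\mathrm T}\Big)^2+\operatorname{tr}\Big(\sum_\alpha E_\alpha^{\mathrm T}E_\alpha\Big)^2+\sum_{\alpha,\beta}\operatorname{tr}(E_\alpha E_\beta^{\mathrm T})^2+\sum_\alpha(\mathbb E\xi_\alpha^4-3)\operatorname{tr}(E_\alpha E_\alpha^{\mathrm T})^2,$$

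where each square is taken before the trace. Each of the first two terms is at most $\lambda\mu$. The third is at most $\sum_{\alpha,\beta}\|E_\alpha E_\beta^{\mathrm T}\|_{\mathrm F}^2$, which equals the second. This proves the first claim.

For (11), note that $\mu=\mathbb E\|Z\|_{\mathrm F}^2$, and apply Cauchy–Schwarz to the leading $d$ squared singular values. ∎

### D. Proof of Theorem 3.2

For any $U,W$, the matrix $(I_h\otimes\Pi_U^\perp)S_h\Pi_W^\perp$ differs from $S_h$ by a matrix of rank at most $r=\dim W+h\dim U$. Its expected squared norm is $V(U,W)$. Hence

$$\mathbb E\tau_r(S_h)\le V(U,W), \tag{12}$$

which proves the first inequality in (4).

For the second, apply Lemma C.1 to the tensor with slices $\Delta_i/\sqrt k$, with $Q_3=I$, $\lambda_1=h\lambda$, and $\lambda_2=\lambda$. Put $E_i=k^{-1/2}Q_1^{1/2}\Delta_iQ_2^{1/2}$ and $\mu=\sum_i\|E_i\|_{\mathrm F}^2$. Consider

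$$Z\triangleq(I_h\otimes Q_1^{1/2})S_hQ_2^{1/2}=\sum_{j=1}^h\sum_{i=1}^k\xi_{ji}\,h^{-1/2}e_j\otimes E_i .$$

By (9), the hypotheses of Lemma C.2 hold, so $\mathbb E\sum_j\sigma_j^4(Z)\le3\lambda\mu$. The $Q_l$ are contractions, and $\min\{x,\lambda\}\ge x-x^2/(4\lambda)$ for $x\ge0$. Therefore

$$\mathbb E\rho_\lambda(S_h)\ge\mathbb E\rho_\lambda(Z)\ge\mu-\tfrac34\mu=\tfrac14\mu .$$

The rounding (10) gives subspaces with

$$V(U,W)\le4\mu,\qquad h\lambda\dim U\le2\mu,\qquad\lambda\dim W\le2\mu. \tag{13}$$

Thus $K_h(\lambda)\le8\mu\le32\,\mathbb E\rho_\lambda(S_h)$.

For (5), take any $\lambda>\mathbb E\tau_d(S_h)/d$. By (11), $\mu\le\lambda d+\sqrt{3\lambda d\mu}$, which implies $\mu\le5\lambda d$. Now (13) gives the required dimensions and $V(U,W)\le20\lambda d$. Let $\lambda$ decrease to $\mathbb E\tau_d(S_h)/d$, and use compactness. ∎

### E. Proof of Corollary 3.3

Write $T_d=\mathbb E\tau_d(S_1)$. Apply (5) with $d=1,2,4,\dots$, choosing the whole spaces once $d\ge\max\{|\mathcal X|,|\mathcal Y|\}$. Taking cumulative spans gives nested subspaces $U^{(j)},W^{(j)}$ of dimension at most $20\cdot2^j$, with $V(U^{(j)},W^{(j)})\le20T_{2^j}$.

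Let $\pi_j$ and $\pi_j'$ project onto the successive orthogonal increments of the two chains. Define

$$\Delta_i'=\sum_{j\le l}\pi_j\Delta_i\pi_l',\qquad\Delta_i''=\sum_{j>l}\pi_j\Delta_i\pi_l' .$$

The blocks are mutually orthogonal, so for every $j$,

$$\|\Pi_{U^{(j)}}^\perp\Delta_i'\|_{\mathrm F}^2+\|\Delta_i''\Pi_{W^{(j)}}^\perp\|_{\mathrm F}^2=\|\Pi_{U^{(j)}}^\perp\Delta_i\Pi_{W^{(j)}}^\perp\|_{\mathrm F}^2 .$$

First take $\psi(x)=\min\{x,\lambda\}$. For $\Sigma\succeq0$ and any subspace $U$, we have $\operatorname{tr}\psi(\Sigma)\le\lambda\dim U+\operatorname{tr}(\Pi_U^\perp\Sigma)$. For $d\ge1$, choose $j$ with $d\le2^j<2d$. The left side of the corollary is then at most $80\lambda d+20T_d$. It is also at most $T_0$, so this bound holds for $d=0$ as well.

By (12) and (4),

$$\min_{d\ge0}\{\lambda d+T_d\}\le K_1(\lambda)\le32\,\mathbb E\rho_\lambda(S_1).$$

This proves the claim for these $\psi$, with $C=2560$. Only finitely many eigenvalues occur in the statement. On a finite set, every admissible $\psi$ agrees with a nonnegative combination of the functions $\min\{x,\lambda\}$, by linear interpolation. The general case follows. ∎

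### F. Proof of Theorem 3.4

Let $A'$ be an independent copy of $A$, and put $\eta_i=\mathbb 1\{i\in A\}-\mathbb 1\{i\in A'\}$. Then $\mathbb E\tau_{2d}(\Delta(\eta))\le4m\epsilon^2$. Each $\eta_i$ is nonzero with probability $q=2\frac mk(1-\frac mk)\ge m/k$. Given the support of $\eta$, its nonzero entries are independent signs.

Apply (5), with $h=1$ and rank $2d$, conditionally on this support. We obtain two subspaces of dimension at most $20d$ that depend only on the support. The sum of the squared residuals over the support has expectation at most $80m\epsilon^2$. Multiplying each update by a number in $[0,1]$ cannot increase that sum. As in (12), every fixed $w\in[0,1]^k$ therefore satisfies

$$\mathbb E\,\tau_{40d}\Big(\frac1{\sqrt{qk}}\sum_i\eta_i\sqrt{w_i}\,\Delta_i\Big)\le80\epsilon^2. \tag{14}$$

Let $\lambda=\epsilon^2/d$. Apply Lemma C.1 to the slices $\Delta_i/\sqrt k$, with thresholds $(\lambda,\lambda,q\lambda)$ and $Q_3=\operatorname{diag}(w)$. The scaled slices

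$$E_i=\sqrt{w_i/k}\;Q_1^{1/2}\Delta_iQ_2^{1/2}$$

satisfy $\|E_i\|_{\mathrm F}^2=q\lambda(1-w_i)\le q\lambda$. Put $\mu=\sum_i\|E_i\|_{\mathrm F}^2$.

The variables $\eta_i/\sqrt q$ have variance one and fourth moment $1/q$. For $Z=\sum_i\eta_iE_i/\sqrt q$, Lemma C.2 thus gives $\mathbb E\sum_j\sigma_j^4(Z)\le4\lambda\mu$. By (11) and (14),

$$\mu\le80\epsilon^2+\sqrt{160d\lambda\mu}\le160\epsilon^2+\mu/2 .$$

Hence $\mu\le320\epsilon^2$. Take $J=\{i:w_i<1/2\}$. By (10), both dimensions are at most $640d$, we have $|J|\le640dk/m$, and the residual outside $J$ is at most $2560\epsilon^2$. ∎

### G. Proof of Proposition 3.5

By rescaling, assume $\lambda=1$. Let $Z'$ be an independent copy of $Z$. For each $\theta$, the matrix $Z+te^{\mathrm i\theta}Z'$ has the law of $\sqrt{1+t^2}\,Z$. Concavity of $\Lambda$ gives

$$\mathbb E\Big[\frac1{2\pi}\int_0^{2\pi}F(Z+te^{\mathrm i\theta}Z')\,d\theta-F(Z)\Big]\le t^2\,\mathbb E\rho_1(Z).$$

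By Lemma A.2, the continuous function $F$ has the local sub-mean property on every complex line. It is therefore subharmonic on every such line, and the bracket is nonnegative for all $t$.

Divide by $t^2$ and let $t\to0$. Fatou's lemma and Lemma A.2 give

$$\mathbb E\|\Pi_{U_0}^\perp Z'\Pi_{W_0}^\perp\|_{\mathrm F}^2\le\mathbb E\rho_1(Z),$$

where $U_0,W_0$ are the complex singular subspaces of $Z$ for $\sigma_j\ge1$. They lie in the complexifications of $U,W$, so the left side is at least $\mathbb EV(U,W)$. Both real dimensions are at most $2\rho_1(Z)$. Finally, the rank argument behind (12) gives $\mathbb E\rho_1(Z)\le K_1(1)$. ∎

### H. Proof of Theorem 3.7

Write $\mathbf N=\hat{\mathbf B}-\mathbf B$.

*Step 1: a deterministic bound.* For any tensor $\mathbf T$ and any triple of subspaces $\mathbf S$,

$$\|\mathbf T-\mathbf T^{\perp\mathbf S}\|_{\mathrm F}^2\le\sum_l\dim S_l\,\|\mathbf T_{(l)}\|^2. \tag{15}$$

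Indeed, the projections onto the $S_l$ in different modes commute, and the projection onto the sum of their ranges is dominated by their sum. Note also that applying contractions in any modes cannot increase any $\|\mathbf T_{(l)}\|$.

Suppose that

$$\|\mathbf N_{(l)}\|^2\le\lambda_l/16\quad\text{for }l=1,2,3. \tag{16}$$

Fix any triple $\mathbf U$, and put

$$\mathbf E=\mathbf B^{\perp\mathbf U},\qquad K=\|\mathbf E\|_{\mathrm F}^2+\sum_l\lambda_l\dim U_l,\qquad D_l=\dim\hat U_l .$$

When the algorithm stops,

$$\tfrac34I-Q_l\preceq G_l/\lambda_l\preceq\tfrac54I. \tag{17}$$

The tensor $\mathbf B-\mathbf E$ is a sum of three tensors, the $l$th of which has its mode-$l$ fibers in $U_l$. With $S_l=Q_l^{1/2}U_l$, it follows that $((\mathbf B-\mathbf E)^Q)^{\perp\mathbf S}=0$. Hence

$$\hat{\mathbf B}^Q=(\mathbf N^Q)^{\perp\mathbf S}+(\mathbf E^Q)^{\perp\mathbf S}+\big[\hat{\mathbf B}^Q-(\hat{\mathbf B}^Q)^{\perp\mathbf S}\big].$$

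The last two terms are orthogonal. By (15) and (17), their sum has squared norm at most $\frac54K$.

Project this identity onto $\hat U_l$ in mode $l$. By (17), the left side has squared norm at least $\lambda_lD_l/4$. By (16), the noise term has squared norm at most $\lambda_lD_l/16$. Thus $\frac14\sqrt{\lambda_lD_l}\le\sqrt{5K/4}$, that is,

$$\lambda_lD_l\le20K. \tag{18}$$

The discarded part $\mathbf D=\hat{\mathbf B}^{\perp\hat{\mathbf U}}$ is obtained from $\hat{\mathbf B}^Q$ by applying $\Pi_{\hat U_l}^\perp Q_l^{-1/2}$ in each mode. These matrices have norm at most $\sqrt2$, so (17) gives

$$\|\mathbf D_{(l)}\|^2\le10\lambda_l. \tag{19}$$

This bound holds whether or not (16) does.

Under (16), the flattenings of the error $\tilde{\mathbf B}-\mathbf B=\mathbf N-\mathbf D$ thus have squared operator norms at most $12\lambda_l$. With $S_l'=U_l+\hat U_l$, we have $(\tilde{\mathbf B}-\mathbf B)^{\perp\mathbf S'}=-\mathbf E^{\perp\mathbf S'}$. By (15) and (18),

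$$\|\tilde{\mathbf B}-\mathbf B\|_{\mathrm F}^2\le\|\mathbf E\|_{\mathrm F}^2+12\sum_l\lambda_l(\dim U_l+D_l)\le732K. \tag{20}$$

*Step 2: the noise.* We use the following consequence of [23, Theorem 3.1] and Gaussian concentration. Let a matrix $Z$ have $M$ independent centered Gaussian entries. Let $v_{\rm row}$, $v_{\rm col}$, and $v_*$ be the largest row sum, column sum, and entry of its matrix of variances. Then, for $p\ge\log(eM)$,

$$(\mathbb E\|Z\|^p)^{2/p}\le C(v_{\rm row}+v_{\rm col}+pv_*). \tag{21}$$

Take $p=6L$. The tensor $\mathbf N$ is the sum of $nk$ independent tensors with one nonzero entry each, minus its mean. By symmetrization, the $L^p$ norm of $\|\mathbf N_{(l)}\|$ is at most $\sqrt{2\pi}$ times that of the corresponding sum with independent standard Gaussian multipliers.

Given the samples, this Gaussian sum has independent entries. The variance of entry $(y,x,i)$ is at most $u$ times the number of occurrences of $(x,y)$ on device $i$, where $u=\kappa|\mathcal X||\mathcal Y|/n^2$.

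The total count in any $b$ cells is a sum of independent Bernoulli variables, with mean at most $b\kappa n/(|\mathcal X||\mathcal Y|)$. The $L^{p/2}$ norm of such a sum is at most $C(\text{mean}+p)$. Taking a maximum over at most $M$ such counts costs a factor $M^{2/p}\le e$. Apply this with $b=M/m_l$, $b=m_l$, and $b=1$. Then (21) gives

$$(\mathbb E\|\mathbf N_{(l)}\|^p)^{2/p}\le C\Big(\frac{\kappa^2(m_l+M/m_l+L)}n+uL^2\Big)\le C'\kappa^2c_l,$$

because $L\le2\sqrt M\le m_l+M/m_l$. For $C_0\ge16e^2C'$, Markov's inequality shows that (16) fails with probability at most $3e^{-6L}$.

*Step 3: conclusion of (a).* By (19), the squared error is always at most $2M(\|\mathbf N_{(1)}\|^2+10\lambda_1)$. This bound has $L^2$ norm at most $CM\lambda_1$. By Cauchy–Schwarz, the failure of (16) contributes at most $C\lambda_1/M^2\le C_\kappa/n$ to the risk. Together with (20), this proves (6).

Assumption 3.6 gives $\|\hat{\mathbf B}\|_{\mathrm F}^2\le\kappa M$, and $\lambda_l\ge2C_0\kappa^2\sqrt M/n$. Lemma C.1 then bounds the number of updates by $Cn\sqrt M$.

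*Step 4: proof of (b).* Choose $l$ to maximize $r_l(m_l+M/m_l)$. We may assume $r_l\ge1$. Group the inputs into pairs $\bar x$ and the labels into pairs $\bar y$. Give the two members of each pair opposite signs $\chi(\cdot)=\pm1$. For an array $\theta$ with entries in $[-1/2,1/2]$, set

$$P^{(i)}_{XY}(x,y)=\frac{1+\chi(x)\chi(y)\theta(\bar y,\bar x,i)}{|\mathcal X||\mathcal Y|}.$$

These distributions have uniform marginals and satisfy Assumption 3.6 with $\kappa=3/2$. Each flattening of $\mathbf B$ has the same rank as the corresponding flattening of $\theta$.

Let $a\le b$ be the side lengths of $\theta_{(l)}$. Then $a\ge r_l$ and $b\ge(m_l+M/m_l)/8$. Form $r_l$ disjoint groups of $\lfloor a/r_l\rfloor$ indices on the shorter side. A group and an index of the longer side define a block, so there are $D=r_lb$ blocks. Each block occupies a fraction $\phi\in[1/(2D),1/D]$ of the array.

Let $\theta$ equal $+\delta$ or $-\delta$ on each block, and zero elsewhere. Its $l$th flattening has rank at most $r_l$, so the population belongs to the class.

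Changing one sign changes $\mathbf B$ by $4\delta^2k\phi$ in squared norm. The Kullback–Leibler divergence between the two laws of the data is at most $8n\delta^2k\phi$, by the $\chi^2$ bound for each sample. With $\delta^2=\min\{1/4,D/(16nk)\}$, this divergence is at most $1/2$. Assouad's lemma [24, Theorem 2.12] gives a worst-case risk of at least $cD\delta^2k\phi\ge c'\min\{k,D/n\}$, as required. ∎

### I. Proof of Corollary 3.8

Since $|\mathcal X|\le h|\mathcal Y|\le2|\mathcal X|$, the middle term of (7) lies between $\frac12K_h(|\mathcal Y|/n)$ and $K_h(|\mathcal Y|/n)$. Hence (7) follows from (4).

In (6), take $U_1=U$ and $U_2=W$, and let $U_3$ be spanned by the all-ones vector. The third projection removes $B_0$, so $\|\mathbf B^{\perp\mathbf U}\|_{\mathrm F}^2\le kV(U,W)$. For $k\ge|\mathcal X||\mathcal Y|L^2$, we have $c_1\le3k|\mathcal X|/n$, $c_2\le3k|\mathcal Y|/n$, and $c_3\le3k/n$. The risk bound follows. ∎

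### J. Proof of Theorem 4.1

Choose finite-rank orthogonal projections $\pi_t,\pi_t'$ such that $\pi_t\Delta_i\pi_t'\to\Delta_i$ in Hilbert–Schmidt norm for every $i$. Compression increases neither $\tau_d$ nor $\rho_\lambda$. The finite-dimensional theorems therefore give subspaces $U_t,W_t$ of bounded dimension that satisfy the stated bounds for the compressed updates.

Pass to a subsequence on which the dimensions are constant, as is the set $J$ in Theorem 3.4. Pass to a further subsequence on which orthonormal bases $(u_{t,j})$ and $(w_{t,l})$ converge weakly, to $(u_j)$ and $(w_l)$. Let $U,W$ be the spans of the limits.

The operators $\Gamma=\sum_ju_ju_j^*$ and $\Gamma'=\sum_lw_lw_l^*$ are positive contractions with ranges in $U$ and $W$. Hence $I-\Gamma\succeq\Pi_U^\perp$ and $I-\Gamma'\succeq\Pi_W^\perp$. For any Hilbert–Schmidt operator $A$,

$$\|\Pi_{U_t}^\perp A\Pi_{W_t}^\perp\|_{\mathrm F}^2=\|A\|_{\mathrm F}^2-\sum_j\|A^*u_{t,j}\|^2-\sum_l\|Aw_{t,l}\|^2+\sum_{j,l}|\langle u_{t,j},Aw_{t,l}\rangle|^2 .$$

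Since $A$ is compact, every term converges. The limit is

$$\operatorname{tr}\big[(I-\Gamma)A(I-\Gamma')A^*\big]\ge\|\Pi_U^\perp A\Pi_W^\perp\|_{\mathrm F}^2 .$$

Replacing $A$ by $\pi_tA\pi_t'$ does not change this limit when $A$ is a merge. All the upper bounds thus pass to $U,W$, with no increase in dimension. The first inequality in (4) and the optimality example need no change. ∎
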